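# Spectrally Deconfounded Boosting without Spectral Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nava, Bühlmann and Sigrist (2026) proved that early-stopped boosting with a spectral loss is asymptotically unbiased under dense hidden confounding. Their theorem requires a linear signal that is nearly orthogonal to the leading principal components, and it gives neither a rate nor consistency. The orthogonality fails even for a single confounded covariate. We show that a sparse warm start, itself computed by spectral boosting, removes this requirement. In the Gaussian factor model, let the signal be any sub-Gaussian function whose best linear approximation is $s$-sparse; no additivity or smoothness is needed. Under dense confounding, the warm-started recursion recovers the unconfounded response with mean squared error $O(s^2\log(np)/n+s/p)$. This also bounds its squared bias. A minimax lower bound shows that both terms are necessary. Regression on the recovered response pays only this additive price for confounding, which gives consistency of gradient tree-boosting with interactions, also when $p\gg n$.

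**Keywords:** boosting, confounding, early stopping, factor models, minimax rates

## 1 Introduction

When a hidden variable affects both the covariates and the response, regression does not recover the direct effect of the covariates. If the hidden variable acts on many covariates, it is visible in the leading singular directions of the design. Spectral deconfounding downweights these directions (Ćevid et al., 2020; Guo et al., 2022).

Nava et al. (2026) brought this idea to gradient boosting. Their main theorem shows that spectral boosting with an ordinary least squares (OLS) base learner has vanishing conditional bias over a window of stopping times. The signal must be linear, and its projection on the downweighted directions must be negligible. The variance is controlled only under further conditions such as $\operatorname{rank}(X)/n\to0$. They name componentwise and tree base learners as open directions.

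Other guarantees for spectral deconfounding also fix the form of the signal. Ćevid et al. (2020) obtain the usual $\ell_1$-rate for the lasso in linear models, and Wang and Shah (2025) treat generalized linear models. Scheidegger et al. (2025) obtain the $L_2$-rate $s^{11/10}(\log p/n)^{2/5}$ for sparse additive models. For random forests, Ulmer et al. (2025) show that confounding disappears from the loss, but give no estimation bound. Fan and Gu (2022) allow interactions, but their target includes the effect of the factors.

Our starting point is that, under a Gaussian design, only the linear part of a signal is correlated with the confounder. It therefore suffices to start the spectral recursion from a good estimate of that part. Treating the nonlinear remainder as noise in a linear fit goes back to Brillinger (1982); see also Plan and Vershynin (2016). The difficulty here is that this remainder is a function of the same design that defines the spectral loss.

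We make three contributions. First, we prove a finite-sample version of the theorem of Nava et al. for general nonlinear signals, with sparsity of the linear part in place of spectral separation. Second, we show that its rate is minimax optimal and that the zero start fails on this class. Third, we pass from unbiasedness to full consistency for trees and other learners.

**Organization of the paper.** Section 2 recalls the model and the existing theorem. Section 3 gives the algorithm and the main results. Section 4 treats nonlinear base learners, and Section 5 concludes. All proofs are in the appendices.

**Notation.** For a matrix $A$, $d_i(A)$ is its $i$-th largest singular value, $A_j$ its $j$-th column, and $P_A$ the projector onto its column space. We write $\|\cdot\|$ for the Euclidean and operator norms. On $\mathbb R^n$ we use $\langle a,b\rangle_n=a^\top b/n$ and $\langle a,b\rangle_W=a^\top Wb/n$, with norms $\|\cdot\|_n$ and $\|\cdot\|_W$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1_j=\mathbf 1_{\{j\}}$. For a random variable, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $\|Z\|_{(\ell)}=(\mathbb E|Z|^\ell)^{1/\ell}$.

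## 2 Background on spectral boosting

### 2.1 The confounding model

We observe $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$ from
$$
X=H\Gamma+E,\qquad Y=f_0(X)+H\delta+\varepsilon .
$$
The rows are i.i.d., $H\in\mathbb R^{n\times q}$ is hidden, and $f_0$ acts row by row. We write $x,h,e$ for generic rows and $\Sigma=\operatorname{Cov}(x)$. The *unconfounded response* and the *linear part* of the signal are
$$
Y^\circ=f_0(X)+\varepsilon,\qquad \beta_0=\Sigma^{-1}\mathbb E[xf_0(x)].
$$

### 2.2 The spectral loss and the existing theorem

We use the loss $\|Y-f\|_W^2$ with the LAVA weights (Chernozhukov et al., 2017),
$$
W=\tau(XX^\top+\tau I_n)^{-1}.
$$
Nava et al. analyze the recursion
$$
\hat f_{m+1}=\hat f_m+\nu P_XW(Y-\hat f_m),\qquad \hat f_0=0,\tag{1}
$$
for $f_0(X)=X\beta_0$. Let $\hat P$ project onto the top $q$ left singular vectors of $X$. Consider the Gaussian factor model with fixed $q$, $d_q(\Gamma)^2\gtrsim p$ and $\tau\asymp n+p$. There, their theorem gives
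$$
\|\mathbb E[\hat f_m\mid X]-f_0(X)\|_n=o_p(1)
$$
whenever $m\to\infty$ and $m/\min(n,p)\to0$, provided that
$$
\|\hat PX\beta_0\|_n=o_p(1).\tag{2}
$$
Since $X\beta_0=H\Gamma\beta_0+E\beta_0$, condition (2) requires the loadings of the active covariates to cancel. It excludes $f_0(x)=x_1$ whenever $x_1$ has a nonvanishing loading.

## 3 Rate-Optimal Deconfounding by Warm-Started Spectral Boosting

Fix a constant $M\ge4$ and a learning rate $\nu\in(0,1]$, and let $(n+p)/M\le\tau\le M(n+p)$.

**Assumption 1 (Factor model).** The vectors $h\sim\mathcal N(0,I_q)$ and $e\sim\mathcal N(0,\Sigma_E)$ are independent. Moreover $M^{-1}I_p\preceq\Sigma_E\preceq MI_p$, $\max_j\Sigma_{jj}\le M$, $\|\delta\|\le M$ and $d_q(\Gamma)\ge\gamma>0$.

**Assumption 2 (Bounded energy).** The noise is centered and independent of $(H,E)$. Both $\|\varepsilon_i\|_{\psi_2}$ and $\|f_0(x)\|_{\psi_2}$ are at most $M$.

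**Assumption 3 (Sparse linear part).** The vector $\beta_0$ has at most $s$ nonzero entries, where $s\ge1$.

Set
$$
L=\log(np),\qquad \Delta=\frac{1+p/n}{\gamma^2},\qquad r_n=\frac{s^2L}{n}+s\Delta .
$$
Dense confounding corresponds to $\gamma^2\asymp p$. Then $\Delta\asymp1/\min(n,p)$ and $r_n\asymp s^2L/n+s/p$.

The warm start is componentwise spectral boosting with a preference for covariates already in use. Such preferences appear in regularized trees (Deng and Runger, 2012), in Xu et al. (2014) and in Fu et al. (2026). Without one, the bounds of Luo et al. (2016) for componentwise boosting are slower than those for the lasso.

**Algorithm 1 (Warm-started spectral boosting).** Let $\theta=1/\log n$ and $\lambda=C_0\sqrt{L/n}$. Start from $\beta^{(0)}=0$ and $A_0=\emptyset$.

1. For $k=0,1,\dots$, compute
$$z_j=\langle X_j,Y-X\beta^{(k)}\rangle_W/\|X_j\|_n.$$
Give covariate $j$ the score $|z_j|/\theta$ if $j\in A_k$, and $|z_j|$ otherwise. Let $t_k$ be the largest score, attained at $j$. If $t_k\le\lambda$, set $k^*=k$ and go to Step 2. Otherwise set
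$$\beta^{(k+1)}=\beta^{(k)}+\nu z_j\mathbf 1_j/\|X_j\|_n,\qquad A_{k+1}=A_k\cup\{j\}.$$
2. Let $\hat k$ be the first $k$ with $\|X(\beta^{(k)}-\beta^{(k^*)})\|_W^2\le C_1\Delta$, and set $\hat\beta=\beta^{(\hat k)}$.
3. Set $\hat f_0=X\hat\beta$ and $\hat f_{m+1}=\hat f_m+\nu W(Y-\hat f_m)$.

Since $P_X$ commutes with $W$, recursion (1) started at $X\hat\beta$ produces $P_X\hat f_m$. For $p\ge n$ we have $P_X=I_n$, so Step 3 is exactly that recursion.

**Theorem 3.1 (Recovery of the unconfounded response).** There are constants $c_*,C_*>0$, depending only on $M$ and $\nu$, with the following property. Suppose that Assumptions 1–3 hold, $C_0,C_1\ge C_*$ and $r_n+L^3/n\le c_*$. Then
$$
\mathbb E\|X(\hat\beta-\beta_0)\|_n^2\le Cr_n,\tag{3}
$$
and for every $m\ge0$,
$$
\mathbb E\|\hat f_m-Y^\circ\|_n^2\le C\left\{r_n+(m\nu\Delta)^2+e^{-cm\nu}\right\}.\tag{4}
$$
Here $c,C>0$ depend only on $M,\nu,C_0,C_1$. For $m=\lceil\Delta^{-1/2}\rceil$, the right side of (4) is $O(r_n)$.

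Because $\mathbb E[Y^\circ\mid X]=f_0(X)$, Jensen's inequality gives the following.

**Corollary 3.2 (Unbiasedness without spectral separation).** The right side of (4) also bounds
$$
\mathbb E\big\|\mathbb E[\hat f_m\mid X]-f_0(X)\big\|_n^2 .
$$
The same holds for the OLS iterate $P_X\hat f_m$ if $f_0$ is linear or $p\ge n$. In particular, the bias vanishes when $r_n\to0$, $m\to\infty$ and $m\Delta\to0$.

Under dense confounding this is the stopping window of Nava et al. The next result shows that changing the weights or the stopping time in (1) cannot replace the warm start, as long as these choices depend only on $X$.

**Proposition 3.3 (Failure of the zero start).** Suppose that Assumption 1 holds with $\|\delta\|=1$ and $\gamma^2\ge2M$, and that $\mathbb E[\varepsilon\mid X]=0$. For every $n\times n$ matrix $B=B(X)$, there is a signal $f_0\in\{\pm x_1,\dots,\pm x_p\}$ with
$$
\mathbb E\big\|\mathbb E[BY\mid X]-f_0(X)\big\|_n^2\ge\frac{1}{2(1+M\sqrt p/\gamma)^2}.
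$$

The right side is bounded away from zero under dense confounding. Our last result in this section applies to all estimators.

**Theorem 3.4 (Lower bound).** Let $1\le s\le\gamma^2\le p/4$ and $s^2\log(1+p/s^2)\le n$. Let the target $\vartheta$ be either $Y^\circ$ or $f_0(X)$. For every estimator $T(X,Y)$ there is a model satisfying Assumptions 1–3, with $q=1$, linear $f_0$ and Gaussian noise, such that
$$
\mathbb E\|T-\vartheta\|_n^2\ge c\left\{\frac{s^2\log(1+p/s^2)}{n}+\frac{s}{\gamma^2}\right\}.
$$
The constant $c>0$ is universal.

**Discussion.** The upper and lower bounds match when $p/s^2$ is at least a fixed positive power of $np$, and either $p\lesssim n$ or $\gamma^2\gtrsim p/(sL)$. The last condition always holds under dense confounding. In this range, (3) also shows that the warm start is a minimax estimator of a linear signal. For the lasso, an upper bound of order $s^2\log p/n$ in the linear case follows from the $\ell_1$-bound of Ćevid et al. (2020). Theorem 3.4 shows that the extra factor $s$ over the unconfounded rate cannot be removed.

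Assumption 3 holds for every function of $s$ covariates $x_S$, because $\mathbb E[x\mid x_S]$ is linear in $x_S$. It also allows $f_0$ to depend on all $p$ covariates: adding an even function, for example, leaves $\beta_0$ unchanged. The number of confounders may grow, and $\gamma^2$ may be much smaller than $p$.

Assumption 3 and condition (2) are different identifying assumptions, and neither implies the other. Our argument covers (2) as well. With the zero start and without Assumption 3, bound (4) holds with $\Delta+\mathbb E\|\hat PX\beta_0\|_n^2$ in place of $r_n$; see Remark A.4.

## 4 Full Consistency for Nonlinear Models via Tree-Boosting

The iterate $\hat f_m$ has lost the confounding term but still contains the noise. Put $m=\lceil\Delta^{-1/2}\rceil$, and use $\tilde Y=\hat f_m$ as the response for a further learner. With $G=(I_n-\nu W)^m$, the residual of a fit $g$ is
$$
\tilde Y-g=(I_n-G)(Y-g)+G(X\hat\beta-g).
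$$
Boosting on $\tilde Y$ is therefore spectral boosting with weight matrix $I_n-G$, plus a term that ties the fit to the warm start in the downweighted directions.

Gradient tree-boosting starts at $\hat g_0=0$ and sets $\hat g_{k+1}=\hat g_k+\nu T_k$. Here $T_k$ is a least squares fit to $\tilde Y-\hat g_k$ among trees with axis-parallel splits and at most $J\le n$ leaves. We return the iterate $\hat g$ that minimizes
$$
\|\tilde Y-\hat g_k\|_n^2+C_2kJL/n,
$$
where $C_2$ is a sufficiently large constant. Inside empirical norms, we identify a function with its values on the sample.

**Theorem 4.1 (Additive price of confounding).** Under the conditions of Theorem 3.1, the following hold, with $C$ also depending on $C_2$.

(a) Let $g$ be any fixed finite sum of trees with at most $J$ leaves each, and let $V$ be the sum of their sup-norms. Gradient tree-boosting satisfies
$$
\mathbb E\|\hat g-f_0\|_n^2\le C\left\{\mathbb E(g(x)-f_0(x))^2+\Big(\frac{V^2JL}{n}\Big)^{1/6}+\frac{JL}{n}+r_n\right\}.
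$$

(b) If $\mathcal A_X:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz for every $X$, then
$$
\big(\mathbb E\|\mathcal A_X(\tilde Y)-f_0\|_n^2\big)^{1/2}\le\big(\mathbb E\|\mathcal A_X(Y^\circ)-f_0\|_n^2\big)^{1/2}+C\sqrt{r_n}.
$$

(c) Let $f_0\in\mathcal F$, and let $\mathcal G$ be a finite $\eta$-net of $\mathcal F$ in $\|\cdot\|_n$, chosen from $X$ alone. The least squares fit $\hat g$ to $\tilde Y$ over $\mathcal G$ satisfies
$$
\mathbb E\|\hat g-f_0\|_n^2\le C\left\{\eta^2+\mathbb E\log|\mathcal G|/n+r_n\right\}.
$$

Part (a) gives consistency as $r_n\to0$ for every fixed bounded function of $s$ covariates and fixed $J>s$. Indeed, indicators of orthants in $s$ covariates are such trees, and their span is dense in $L_2$. We do not claim that the exponent $1/6$ is sharp.

Part (b) covers least squares with any convex penalty. It also covers $L_2$-boosting with a symmetric smoother whose eigenvalues lie in $[0,1]$, run for a fixed number of steps (Bühlmann and Yu, 2003). If $r_n$ is of smaller order than the unconfounded risk, confounding does not increase even the leading constant.

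The first two terms in (c) give the unconfounded minimax rate for many classes (Yang and Barron, 1999). If such a class contains the linear signals of Theorem 3.4, then (c) is minimax under confounding in the matching range above.

For example, take dense confounding and let $\Phi$ be the normal distribution function. An $\alpha$-Hölder function of a fixed number $s$ of the variables $\Phi(x_j)$ is estimated at the squared rate
$$
n^{-2\alpha/(2\alpha+s)}+\log p/n+1/p.
$$
For sums of $s$ univariate functions of the $\Phi(x_j)$ with bounded $C^2$-norms, one has $\log|\mathcal G|\lesssim s\log p+s(s/\eta)^{1/2}$. This gives $s^{6/5}n^{-4/5}+r_n$. For $p\gtrsim n$ it improves on the squared rate $s^{11/5}(\log p/n)^{4/5}$ of Scheidegger et al. (2025), although they do not bound the total energy and also treat out-of-sample error.

## 5 Conclusion

A sparse warm start lets spectral boosting estimate signals that overlap with the confounded directions. The cost of confounding depends on the sparsity of the linear part and on the factor strength. It does not depend on the smoothness or interaction structure of the signal.

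Several limitations remain. Gaussianity is what makes the nonlinear remainder uncorrelated with the confounder. The bounds concern in-sample error and LAVA weights, and the tuning uses $\gamma$ and constants that we have not calibrated. Theorem 4.1(a) assumes exact least squares trees and uses the warm start. We do not settle whether spectral tree-boosting from a zero start is consistent.

## A Proofs for Section 3

We use three published inequalities.

- **(T1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+t$ of $\sqrt a$ (Davidson and Szarek, 2001).
- **(T2)** For martingale differences $Z_i$ with filtration $(\mathcal F_i)$ and $\ell\ge2$ (Pinelis, 1994, Theorem 4.1),
$$
\Big\|\sum_iZ_i\Big\|_{(\ell)}\le C\sqrt\ell\,\Big\|\sum_i\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\Big\|_{(\ell/2)}^{1/2}+C\ell\,\big\|\max_i|Z_i|\big\|_{(\ell)}.
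$$
- **(T3)** For a fixed projector $P$ of rank $D$, $\mathbb P(\|P\varepsilon\|^2>C(D+z))\le e^{-z}$ for all $z\ge0$ (Hsu et al., 2012).

Sections A.1, A.2 and A.4 work under the conditions of Theorem 3.1. The constant $c_*$ is chosen last, so $n$ may be taken as large as needed. Since $q\gamma^2\le\operatorname{tr}\Sigma\le Mp$, we have $q/n\le M\Delta\le1/16$.

Put $\xi=f_0(X)-X\beta_0+\varepsilon$, so that
$$
Y=X\beta_0+H\delta+\xi,\qquad Y^\circ=X\beta_0+\xi.
$$
The variable $x^\top\beta_0$ is Gaussian with variance at most $\mathbb Ef_0(x)^2$. Hence $\|\xi_i\|_{\psi_2}\le C$. Writing $x_i,h_i$ for the $i$-th rows, the definition of $\beta_0$ and the linearity of $\mathbb E[h\mid x]$ give
$$
\mathbb E[\xi_ix_i]=0,\qquad\mathbb E[\xi_ih_i]=0.\tag{5}
$$

### A.1 Geometry of the spectral loss

**Lemma A.1.** With probability at least $1-Ce^{-cn}$:

(i) $c\le\|X_j\|_n\le C$ for all $j$, $\|\xi\|_n+\|Y\|_n\le C$, $\|E\|^2\le C\tau$ and $d_q(H)^2\ge n/4$;

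(ii) $c(I_n-P_H)\preceq W\preceq I_n$, and $\|Ha\|_W^2\le C\Delta\|a\|^2$ for all $a\in\mathbb R^q$;

(iii) $\|Xv\|_W^2\ge c\|v\|^2$ for all $v$ with at most $cn/L$ nonzero entries.

*Proof.* Part (i) follows from Bernstein's inequality, a union bound over $j$, and (T1).

For (ii), we use the ridge identity
$$
z^\top Wz=\min_b\{\|z-Xb\|^2+\tau\|b\|^2\}.
$$
Since $(I_n-P_H)X=(I_n-P_H)E$, every $b$ satisfies
$$
\|(I_n-P_H)z\|^2\le(\|z-Xb\|+\|E\|\|b\|)^2\le(1+\|E\|^2/\tau)(\|z-Xb\|^2+\tau\|b\|^2).
$$
This gives the lower bound on $W$, and the upper bound is immediate. For $z=Ha$, take $b=\Gamma^\top(\Gamma\Gamma^\top)^{-1}a$. Then $z-Xb=-Eb$ and $\|b\|\le\|a\|/\gamma$. Hence
$$
\|Ha\|_W^2\le\frac{(\|E\|^2+\tau)\|a\|^2}{n\gamma^2}\le C\Delta\|a\|^2.
$$

For (iii), part (ii) gives $\|Xv\|_W^2\ge c\|(I_n-P_H)Ev\|_n^2$. Given $H$, the Gram matrix of $(I_n-P_H)E$ is distributed as that of $n-q$ independent $\mathcal N(0,\Sigma_E)$ rows. Apply (T1), after whitening, to each set of $\min(p,\lfloor c'n/L\rfloor)$ columns. There are at most $e^{c'n}$ such sets, so a union bound applies for small $c'$. ∎

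### A.2 The nonlinear remainder acts as noise

The vector $\xi$ depends on $X$ and is not conditionally centered. We handle it by leaving out one row at a time, a device familiar from the analysis of ridge estimators (El Karoui, 2018).

**Lemma A.2.** With probability at least $1-n^{-4}$,
$$\max_j|\langle X_j,\xi\rangle_W|\le C\sqrt{L/n}.$$

*Proof.* Fix $j$, and put $F=X_j^\top W\xi$ and $\ell=5L$. It suffices to prove $\|F\|_{(\ell)}\le C\sqrt{nL}$. Markov's inequality then gives failure probability $(np)^{-5}$ for each $j$.

A subscript $-i$ deletes row $i$. Define
$$
R_i=(X_{-i}^\top X_{-i}+\tau I_p)^{-1},\quad a_i=\tau R_i\mathbf 1_j,\quad b_i=R_iX_{-i}^\top\xi_{-i},\quad Q_i=x_i^\top R_ix_i .
$$
We have $F=\tau\mathbf 1_j^\top(X^\top X+\tau I_p)^{-1}X^\top\xi$. The Sherman–Morrison formula gives the two representations
$$
F=\sum_{i=1}^n\frac{\xi_i\,x_i^\top a_i}{1+Q_i},\qquad F=\tau\mathbf 1_j^\top b_i+D_i,\quad D_i=\frac{(x_i^\top a_i)(\xi_i-x_i^\top b_i)}{1+Q_i}.\tag{6}
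$$

*Step 1: the leave-one-out quantities.* Let $\chi_i=n\|\Sigma^{1/2}R_i\Sigma^{1/2}\|$. Always $\chi_i\le n\operatorname{tr}\Sigma/\tau\le M^2n$. For every $v$,
$$
v^\top\Sigma v\le\|\Gamma v\|^2+M\|v\|^2,\qquad d_q(H_{-i})\|\Gamma v\|\le\|X_{-i}v\|+\|E\|\|v\|.
$$
It follows that
$$
\chi_i\le\frac{n(1+\|E\|^2/\tau)}{d_q(H_{-i})^2}+\frac{Mn}{\tau}.
$$
By (T1), this is at most $C$ outside an event of probability $Ce^{-cn}$. Since $L^3\le c_*n$, the two bounds give $\|\chi_i\|_{(4\ell)}\le C$.

Next, $X_{-i}R_iX_{-i}^\top\preceq I_{n-1}$ implies $\|\Sigma^{1/2}R_iX_{-i}^\top z\|^2\le\chi_i\|z\|^2/n$ for all $z$. Also $a_i=\mathbf 1_j-R_iX_{-i}^\top X_{-i}\mathbf 1_j$. Therefore
$$
\|\Sigma^{1/2}a_i\|\le\sqrt M+\sqrt{\chi_i}\,\|X_j\|_n,\qquad\|\Sigma^{1/2}b_i\|\le\sqrt{\chi_i}\,\|\xi\|_n.
$$
By Bernstein's inequality, $\|X_j\|_n$ and $\|\xi\|_n$ have bounded $\|\cdot\|_{(4\ell)}$-norms, because $4\ell\le n$. Hölder's inequality now shows that
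$$
U_i=\|\Sigma^{1/2}a_i\|\,(1+\|\Sigma^{1/2}b_i\|)\quad\text{satisfies}\quad\|U_i\|_{(\ell)}\le C.
$$

*Step 2: the mean.* Let $\mathbb E_i$ integrate over row $i$ only. Since $x_i$ is Gaussian,
$$
\mathbb E_i(Q_i-\mathbb E_iQ_i)^2=2\operatorname{tr}\{(R_i\Sigma)^2\}\le\frac{2\chi_i}{n}\,\frac{\operatorname{tr}\Sigma}{\tau}\le\frac{C\chi_i}{n}.
$$
By (5), $\mathbb E_i[\xi_ix_i^\top a_i]=0$. We may thus subtract $(1+\mathbb E_iQ_i)^{-1}$ from $(1+Q_i)^{-1}$, which gives
$$
\Big|\mathbb E_i\frac{\xi_i\,x_i^\top a_i}{1+Q_i}\Big|\le\mathbb E_i\big[|\xi_i\,x_i^\top a_i|\,|Q_i-\mathbb E_iQ_i|\big]\le C\|\Sigma^{1/2}a_i\|\sqrt{\chi_i/n}.
$$
The first representation in (6) and Step 1 yield $|\mathbb EF|\le C\sqrt n$.

*Step 3: the fluctuations.* Let $\mathcal F_i$ be generated by the first $i$ rows of $(H,E,\varepsilon)$. Since $b_i$ does not depend on row $i$, the martingale differences of $F$ are
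$$Z_i=\mathbb E[D_i\mid\mathcal F_i]-\mathbb E[D_i\mid\mathcal F_{i-1}].$$
Given the other rows, both factors in the numerator of $D_i$ are sub-Gaussian. Hence $(\mathbb E_i|D_i|^u)^{1/u}\le CuU_i$ for $u\ge2$. It follows that
$$
\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\le C\,\mathbb E[U_i^2\mid\mathcal F_{i-1}],\qquad\big\|\max_i|Z_i|\big\|_{(\ell)}\le Cn^{1/\ell}\ell\le C\ell.
$$
By (T2) and Step 1, $\|F-\mathbb EF\|_{(\ell)}\le C(\sqrt{n\ell}+\ell^2)\le C\sqrt{nL}$. ∎

### A.3 The warm start stays sparse

The next lemma is deterministic. It counts steps in geometric stages, in the spirit of analyses of orthogonal matching pursuit (Zhang, 2011). For $t\ge\lambda$, let $k(t)$ be the first $k$ with $t_k\le t$, so that $k^*=k(\lambda)$.

**Lemma A.3.** Let $\|X_j\|_n=1$ for all $j$, $0\preceq W\preceq I_n$, and $Y=X\beta_0+a+\xi$ with $\beta_0$ $s$-sparse. Suppose that, for some $\kappa\in(0,1]$ and an integer $K\ge1$,
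$$
\|a\|_W\le\rho,\qquad 16\max_j\langle X_j,\xi\rangle_W^2\le\nu\kappa\lambda^2,\qquad\|Y\|_n\le2^K\lambda,\qquad16K\theta^2\le\nu\kappa .
$$
Suppose also that $\|Xv\|_W^2\ge\kappa\|v\|^2$ for all $v$ with at most $N=68(s+\rho^2/\lambda^2)/(\nu\kappa)$ nonzero entries. Then, for every $t\ge\lambda$,
$$
|A_{k(t)}|\le\frac{66}{\nu\kappa}\Big(s+\frac{\rho^2}{t^2}\Big),\qquad\|X(\beta^{(k(t))}-\beta_0)\|_W^2\le\frac{50}{\kappa}(st^2+\rho^2).
$$

*Proof.* Put $v_k=\beta_0-\beta^{(k)}$ and
$$\mathcal E_k=\|Y-X\beta^{(k)}\|_W^2-\|Y-X\beta_0\|_W^2.$$
Since $\|X_j\|_W\le1$, a step on covariate $j$ lowers $\mathcal E_k$ by at least $\nu z_j^2$. This equals $\nu t_k^2$ for a new covariate and $\nu\theta^2t_k^2$ otherwise. In particular, $k(t)$ is finite.

Fix $\bar k\le k(t)$, write $\sigma=|A_{\bar k}|$, and assume for now that $\sigma+s\le N$. For $k\le\bar k$ we have $\|v_k\|_1^2\le(\sigma+s)\|Xv_k\|_W^2/\kappa$. Hence
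$$
\langle a+\xi,Xv_k\rangle_W^2\le Z\|Xv_k\|_W^2,\qquad Z=2\rho^2+\nu t^2(\sigma+s)/8 .
$$
From $\mathcal E_k=\|Xv_k\|_W^2+2\langle a+\xi,Xv_k\rangle_W$ we obtain
$$
\mathcal E_k\ge-Z,\qquad\|Xv_k\|_W^2\le2\mathcal E_k+4Z.\tag{7}
$$
On the other hand,
$$
\mathcal E_k=2\langle Y-X\beta^{(k)},Xv_k\rangle_W-\|Xv_k\|_W^2\le\sum_j\big(2|z_j||v_{k,j}|-\kappa v_{k,j}^2\big).
$$
Suppose that $t_k\le u$. On $A_k$ we have $|z_j|\le\theta u$. Outside $A_k$ we have $|z_j|\le u$ and $v_{k,j}=\beta_{0,j}$. Thus
$$
\mathcal E_k\le\frac{\theta^2u^2\sigma}{\kappa}+\psi(u),\qquad\psi(u)=\sum_j|\beta_{0,j}|\,(2u-\kappa|\beta_{0,j}|)_+\le\frac{su^2}{\kappa}.\tag{8}
$$

Let $k_i=\min\{k(2^it),\bar k\}$. Then $k_0=\bar k$, and $k_K=0$ because $t_0\le\|Y\|_n$. Each new covariate chosen at a step $k\in[k_{i+1},k_i)$ lowers the loss by at least $\nu4^it^2$. If this interval is nonempty, (8) applies at its left endpoint with $u=2^{i+1}t$. Combining with (7) and summing over the stages,
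$$
\nu\sigma\le\frac{4K\theta^2\sigma}{\kappa}+\sum_{i\ge0}\frac{\psi(2^{i+1}t)}{4^it^2}+\frac{4Z}{3t^2}.
$$
A nonzero coefficient $\beta_{0,j}$ contributes to the middle sum at most
$$
\sum_{i:\,2^{i+2}t>\kappa|\beta_{0,j}|}\frac{4|\beta_{0,j}|}{2^it}\le\frac{32}{\kappa}.
$$
Therefore
$$
\nu\sigma\le\frac{\nu\sigma}4+\frac{32s}\kappa+\frac{8\rho^2}{3t^2}+\frac{\nu(\sigma+s)}6\le\frac{\nu\sigma}2+\frac{33}\kappa\Big(s+\frac{\rho^2}{t^2}\Big).
$$
This is the claimed bound on $\sigma$. It implies $\sigma+1+s\le N$, so the provisional assumption also holds at $\bar k+1$. Induction from $\bar k=0$ reaches $k(t)$.

Finally, (7) and (8) with $u=t$ give
$$
\|Xv_{k(t)}\|_W^2\le\frac58\nu\sigma t^2+\frac{5st^2}{2\kappa}+8\rho^2\le\frac{50}{\kappa}(st^2+\rho^2).\qquad∎
$$

### A.4 Proof of Theorem 3.1

Let $\Omega$ be the intersection of the events in Lemmas A.1 and A.2. Then $\mathbb P(\Omega^c)\le Cn^{-4}$.

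*The warm start on $\Omega$.* With $W$ held fixed, rescaling the columns of $X$ does not change the fitted values in Algorithm 1. By Lemma A.1(i), normalizing them changes coefficient norms only by constant factors. We apply Lemma A.3 with $a=H\delta$, $\rho^2=C\Delta$, a constant $\kappa$ and $K=\lceil\log_2n\rceil$. Its hypotheses follow from Lemmas A.1 and A.2 when $C_*$ is large and $c_*$ is small. In particular, $K\theta^2\le C/\log n$ and $N\le Cr_nn/L$.

Let $t_*^2=\max(\lambda^2,\rho^2/s)$. We claim that $\hat k\le k(t_*)$. This is clear if $t_*=\lambda$. Otherwise $s\lambda^2<st_*^2=\rho^2$, so the fits at $k(t_*)$ and at $k^*$ both have squared $W$-error at most $100\rho^2/\kappa$. Their squared distance is at most $400\rho^2/\kappa\le C_1\Delta$, which proves the claim.

It follows that $\hat\beta-\beta_0$ has at most $\min(Cs,N)$ nonzero entries. Step 2 of the algorithm and Lemma A.3 at $t=\lambda$ give
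$$\|X(\hat\beta-\beta_0)\|_W^2\le C(sL/n+\Delta).$$
By Lemma A.1(i) and (iii),
$$
\|X(\hat\beta-\beta_0)\|_n^2\le C\|\hat\beta-\beta_0\|_1^2\le Cs\|\hat\beta-\beta_0\|^2\le Cr_n.\tag{9}
$$

*The recursion on $\Omega$.* With $G=(I_n-\nu W)^m$ we have $\hat f_m=Y-G(Y-X\hat\beta)$. Hence
$$
\hat f_m-Y^\circ=GX(\hat\beta-\beta_0)+(I_n-G)H\delta-G\xi.\tag{10}
$$
The first term is bounded by (9), since $\|G\|\le1$.

Let $w_1\le\dots\le w_n$ be the eigenvalues of $W$. The projector $\hat P$ corresponds to the first $q$ of them. Lemma A.1(i)–(ii) and the Courant–Fischer theorem give $w_q\le C\Delta$ and $w_{q+1}\ge c$. Every eigenvalue $w$ therefore satisfies
$$
\{1-(1-\nu w)^m\}^2\le\min\{1,(m\nu w)^2\}\le C\{1+(m\nu)^2\Delta\}\,w.
$$
Since $\|H\delta\|_W^2\le C\Delta$, the second term of (10) has squared norm at most $C\{\Delta+(m\nu\Delta)^2\}$.

For the third term,
$$\|G\xi\|_n^2\le\|\hat P\xi\|_n^2+Ce^{-cm\nu}.$$
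Each $z$ in the range of $\hat P$ satisfies $\|(I_n-P_H)z\|_n^2\le C\|z\|_W^2\le C\Delta\|z\|_n^2$. Thus $\|\hat P(I_n-P_H)\|^2\le C\Delta$, and
$$
\|\hat P\xi\|_n^2\le2\|P_H\xi\|_n^2+C\Delta\le8\|H^\top\xi/n\|^2+C\Delta.
$$
By (5), $\mathbb E\|H^\top\xi/n\|^2=\mathbb E[\xi_1^2\|h_1\|^2]/n\le Cq/n\le C\Delta$. This proves (3) and (4) for the expectations restricted to $\Omega$.

*The complement of $\Omega$.* The spectral loss decreases along the warm start. Therefore, always,
$$
\|Y-X\hat\beta\|_n^2\le(1+\|X\|^2/\tau)\|Y-X\hat\beta\|_W^2\le\Big(1+\frac{Mn}{p}\sum_j\|X_j\|_n^2\Big)\|Y\|_n^2.
$$
So both $\|X(\hat\beta-\beta_0)\|_n$ and $\|\hat f_m-Y^\circ\|_n$ have fourth moment at most $Cn^2$, uniformly in $m$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C/n\le Cr_n$. ∎

**Remark A.4 (The zero start).** Identity (10) also holds with $0$ in place of $\hat\beta$. The bounds on its last two terms do not use sparsity, and need only $\Delta+L^3/n\le c_*$. On $\Omega$, the first term has squared norm at most $\|\hat PX\beta_0\|_n^2+e^{-cm\nu}\|X\beta_0\|_n^2$. This proves the claim at the end of Section 3.

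### A.5 Proof of Proposition 3.3

We have $\mathbb E[H\delta\mid X]=Xb_0$, where $b_0$ minimizes
$$
\mathbb E(h^\top\delta-x^\top b)^2=\|\delta-\Gamma b\|^2+b^\top\Sigma_Eb.
$$
The choice $b=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\delta$ shows that the minimum is at most $M/\gamma^2$. Hence $\|b_0\|_1\le M\sqrt p/\gamma$ and $\mathbb E\|Xb_0\|_n^2\ge1/2$.

For the signal equal to plus or minus the $j$-th covariate, the conditional bias is $\pm(B-I_n)X_j+BXb_0$. Let $\eta$ be the largest of these biases in the norm $(\mathbb E\|\cdot\|_n^2)^{1/2}$. Taking half-sums and half-differences shows that $BXb_0$ and every $(B-I_n)X_j$ have norm at most $\eta$. Since
$$Xb_0=BXb_0-\sum_jb_{0,j}(B-I_n)X_j,$$
we get $2^{-1/2}\le\eta(1+\|b_0\|_1)$. ∎

### A.6 Proof of Theorem 3.4

It suffices to prove the bound for each term separately.

*The first term.* We adapt the mixture argument for sparse linear functionals (Cai and Guo, 2017; Collier et al., 2017). Take $\Gamma=(1,\dots,1)$, $\Sigma_E=I_p$ and $\mu^2=\log(1+p/s^2)/(2n)$, so that $s^2\mu^2\le1/2$.

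Under $\mathbb P_0$, let $f_0=0$, $\delta=0$ and $\operatorname{Var}(\varepsilon_i)=1$. For $|S|=s$, let $\mathbb P_S$ have $f_0(x)=\mu\mathbf 1_S^\top x$, $\delta=-s\mu$ and $\operatorname{Var}(\varepsilon_i)=1-s\mu^2$. All these models satisfy Assumptions 1–3.

Under $\mathbb P_S$ we have $Y=\mu E\mathbf 1_S+\varepsilon$. Thus a row of $(H,E,Y)$ is Gaussian with identity covariance, apart from the cross-covariance $\mu\mathbf 1_S$ between $e$ and the response. Gaussian integration gives
$$
\int\frac{d\mathbb P_S\,d\mathbb P_{S'}}{d\mathbb P_0}=(1-\mu^2|S\cap S'|)^{-n}\le e^{2n\mu^2|S\cap S'|}.
$$
Let $\bar{\mathbb P}$ be the uniform mixture of the $\mathbb P_S$. The hypergeometric moment generating function is bounded by the binomial one, so
$$
\int\frac{(d\bar{\mathbb P})^2}{d\mathbb P_0}\le\Big\{1+\frac sp(e^{2n\mu^2}-1)\Big\}^s=(1+1/s)^s\le3.
$$
Hence $\bar{\mathbb P}(\mathcal B)\le\sqrt{3\,\mathbb P_0(\mathcal B)}$ for every event $\mathcal B$.

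Let $\vartheta_0=Y$ if the target is $Y^\circ$, and $\vartheta_0=0$ otherwise. Under $\mathbb P_0$ we have $\vartheta=\vartheta_0$. Under $\mathbb P_S$, the entries of $\vartheta-\vartheta_0$ are i.i.d. centered Gaussians with variance at least $s^2\mu^2$. So $\|\vartheta-\vartheta_0\|_n\ge s\mu/2$ with probability at least $1/2$.

Suppose the risk were at most $s^2\mu^2/320$ in all these models. By Markov's inequality, the event $\mathcal B=\{\|T-\vartheta_0\|_n\ge s\mu/4\}$ would satisfy $\mathbb P_0(\mathcal B)\le0.05$ and $\bar{\mathbb P}(\mathcal B)\ge0.45$. This is impossible, since $\sqrt{0.15}<0.45$.

*The second term.* Let $g\in\mathbb R^p$ have its first $\lceil4\gamma^2\rceil$ entries equal to one and the others zero. The first model has $\Gamma=g^\top$, $\Sigma_E=I_p$, $f_0=0$, $\delta=1$ and unit noise variance. The second has signal $x^\top\beta$, loading vector $g'$ and parameters
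$$
\beta=\frac{\mathbf 1_{\{1,\dots,s\}}}{20\gamma\sqrt s},\qquad\delta'=1-g^\top\beta,\qquad g'=g-\frac{\beta}{\delta'},\qquad\Sigma_E'=I_p+gg^\top-g'g'^\top.
$$
Here $g^\top\beta=\sqrt s/(20\gamma)\le1/20$, $2\gamma\le\|g\|\le\sqrt5\gamma$ and $\|g'-g\|\le1/(19\gamma)$. Thus $\|\Sigma_E'-I_p\|\le1/4$ and $\|g'\|\ge\gamma$. Since $\operatorname{Var}(x^\top\beta+h\delta')<2$, we can choose the noise variance so that the response has variance $2$, as in the first model. Both models satisfy Assumptions 1–3.

They share $\Sigma=I_p+gg^\top$. They also share the covariance between $x$ and the response, because $\Sigma\beta+g'\delta'=g$. So $(X,Y)$ has the same law in both, and $\mathbb E[T\mid X]$ is the same function.

For either target, Jensen's inequality bounds the risk from below by $\mathbb E\|\mathbb E[T\mid X]-f_0(X)\|_n^2$. The two signals are at squared distance $\beta^\top\Sigma\beta\ge s/(400\gamma^2)$. Hence one of the two risks is at least $s/(1600\gamma^2)$. ∎

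## B Proofs for Section 4

### B.1 Proof of Theorem 4.1(b) and (c)

Theorem 3.1 gives $\mathbb E\|\tilde Y-Y^\circ\|_n^2\le Cr_n$. Part (b) follows by Minkowski's inequality.

For the other parts, condition on $X$ and fix $g\in\mathbb R^n$. Let $(\mathcal U_\iota)$ be a countable family of subspaces, with weights satisfying $\sum_\iota e^{-\pi_\iota}\le1$. Let $P_\iota$ project onto the span of $\mathcal U_\iota$ and $g$. By (T3) and a union bound, there is a variable $\zeta\ge0$ with $\mathbb E[\zeta\mid X]\le C$ such that
$$
\|P_\iota\varepsilon\|^2\le C(\dim\mathcal U_\iota+\pi_\iota+\zeta)\qquad\text{for all }\iota.
$$
For any $\hat g\in\mathcal U_\iota$, put $\mathcal E=\|\tilde Y-\hat g\|_n^2-\|\tilde Y-g\|_n^2$. Then
$$\|\hat g-g\|_n^2=\mathcal E+2\langle\tilde Y-g,\hat g-g\rangle_n.$$
Write $\tilde Y-g=\varepsilon+(f_0-g)+(\tilde Y-Y^\circ)$ and apply Young's inequality. This gives
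$$
\|\hat g-g\|_n^2\le2\mathcal E+12\|f_0-g\|_n^2+12\|\tilde Y-Y^\circ\|_n^2+\frac{C(\dim\mathcal U_\iota+\pi_\iota+\zeta)}{n}.\tag{11}
$$

For (c), use the lines through the net points with $\pi_\iota=\log|\mathcal G|$, and let $g$ be the net point closest to $f_0$. Then $\mathcal E\le0$, and taking expectations in (11) proves the claim. ∎

### B.2 Proof of Theorem 4.1(a)

The optimization bound follows the method of DeVore and Temlyakov (1996); see also Bühlmann (2006). The penalized choice of the iteration is as in Barron et al. (2008).

Put
$$\mathcal E_k=\|\tilde Y-\hat g_k\|_n^2-\|\tilde Y-g\|_n^2,\qquad u_k=\|T_k\|_n,\qquad V_k=V+\nu\sum_{i<k}u_i.$$
Since $T_k$ is a least squares tree, $|\langle\tilde Y-\hat g_k,T\rangle_n|\le u_k\|T\|_n$ for every tree $T$ with at most $J$ leaves. Therefore
$$
\mathcal E_k\le2\langle\tilde Y-\hat g_k,g-\hat g_k\rangle_n\le2u_kV_k,\qquad\mathcal E_{k+1}\le\mathcal E_k-\nu u_k^2.
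$$
As long as $\mathcal E_{k+1}>0$, set $z=\nu u_k/V_k$. Then $\mathcal E_{k+1}\le\mathcal E_k(1-z/2)$ and $V_{k+1}=V_k(1+z)$, so $\mathcal E_k^2V_k$ is nonincreasing. It follows that $u_k\ge\mathcal E_k^3/(2V\mathcal E_0^2)$, and hence
$$\mathcal E_{k+1}^{-5}\ge\mathcal E_k^{-5}+\frac{\nu}{V^2\mathcal E_0^4}.$$
Thus $\mathcal E_k\le(B/k)^{1/5}$ for all $k\ge1$, where $B=V^2\|\tilde Y\|_n^8/\nu$. This is trivial once $\mathcal E_k\le0$. With $\omega=C_2JL/n$, the choice $k=\lfloor B^{1/6}\omega^{-5/6}\rfloor+1$ gives
$$
\min_k(\mathcal E_k+k\omega)\le2(B\omega)^{1/6}+\omega.\tag{12}
$$

Trees with at most $J$ leaves induce at most $(Jnp)^J\le e^{2JL}$ partitions of the sample. For each $k$-tuple of partitions, let $\mathcal U_\iota$ be the span of their cell indicators. Its dimension is at most $kJ$, and the weights $\pi_\iota=3kJL+1$ are admissible.

Apply (11) to the selected iterate $\hat g=\hat g_k$. For large $C_2$, the dimension and weight terms are at most $2k\omega+C/n$. Together with $2\mathcal E_k$, they are controlled by (12). Finally $\mathbb E\|\tilde Y\|_n^2\le C$, so $\mathbb EB^{1/6}\le CV^{1/3}$. Taking expectations and using the triangle inequality completes the proof. ∎
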